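\documentclass[journal,twoside]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iber}{\mathrm{iBER}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Two Sharp Thresholds for the Information--bit Error Rate of MDS Codes under Optimal Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the information--bit error rate of a systematic linear MDS code over $\F_{2^b}$ whose symbols are written in a binary basis, sent through a binary symmetric channel with crossover probability $0<p<1/2$, and decoded optimally. Let the length $n$ grow, let the rate tend to $R\in(0,1)$, and put $z=2\sqrt{p(1-p)}$. Known comparisons with the erasure channel imply that the error rate tends to $0$ if $1-R>z$, and to $p$ if $1-R<z^2$. We prove that both thresholds are sharp, using generalized Reed--Solomon codes in specially chosen bases, with $b$ polynomial in $n$. Strictly between the thresholds, except possibly at the Shannon limit, no formula in the code parameters and $p$ gives the optimal error rate, even asymptotically. We also exhibit a Reed--Solomon code, with $n$ a power of two and $b=(n-1)\log_2n$, and a basis in which every decoder has error rate at least $p(1-p)-(1-R)^2/2$, where $R$ is the rate of the code.
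\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} weight distribution of a maximum-distance-separable (MDS) code is determined by its length $n$, its dimension $k$ and the size $q$ of its alphabet. For this reason, many performance figures of these codes can be computed from the parameters alone, see for instance \cite{KL,DMV}. Lobillo, Navarro and G\'omez-Torrecillas \cite{LNG} carry this out for the information--bit error rate (iBER). They take $q=2^b$ and a channel bit-error rate $p$, average over the possible symbol errors, and estimate the iBER of a bounded distance decoder by a formula in $n$, $k$, $q$ and $p$. They observe that, on noisy channels, the contribution of the detected errors approaches the line $\iber=p$. This is the error rate of a receiver that does not decode at all.

It is natural to ask how far a better decoder can improve on this line, and whether its performance is still a function of the parameters. We answer both questions for long codes of limiting rate $R$, apart from boundary cases, when the field size is unrestricted. Let $h$ be the binary entropy function and let $z=2\sqrt{p(1-p)}$. Recall that $z^2<h(p)<z$, and that $1-R=h(p)$ is the Shannon limit. Under optimal decoding there are four regimes:
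\begin{enumerate}
\item If $1-R>z$, the iBER tends to $0$ for all MDS codes and all binary bases.
\item If $h(p)<1-R<z$, it tends to $0$ for some generalized Reed--Solomon (GRS) codes, and stays away from $0$ for others with the same parameters and basis.
\item If $z^2<1-R<h(p)$, it tends to $p$ for some GRS codes, and stays away from $p$ for others with the same parameters and basis.
\item If $1-R<z^2$, it tends to $p$ for all MDS codes and all binary bases.
\end{enumerate}
At rate $1/2$, the regimes change at $p\approx0.067$, $0.110$ and $0.146$.

The binary weight distribution of a Reed--Solomon code has long been known to depend on the basis \cite{PA}. On the other hand, GRS codes with random multipliers achieve capacity, see Zheng and Ma \cite{ZM}. The work closest to ours is that of Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU}. Improving on \cite{HSS}, they prove that binary linear codes which achieve capacity on the erasure channel are reliable when $1-R>z$. They also show that this condition is sharp for block error in that class. Their example consists of repeated bits with a few random checks, completed by random codewords, and no MDS structure is imposed on it. At the noisy end, H\k{a}z{\l}a \cite{Haz} deduces from \cite{Sam} that the channel output of erasure-capacity-achieving codes has almost full entropy when $1-R<z^2$. For arbitrary binary linear codes, Wu \cite{Wu} proves the lower bound $p\,(1-(1-R)/h(p))$ on the error rate of the code bits. This bound is positive only above capacity.

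Regimes 1) and 4) are short consequences of these comparisons with erasures. The contribution of this paper is the construction of the exceptional codes in regimes 2) and 3). It shows that neither the MDS property, nor linearity over $\F_q$, nor the GRS structure moves either threshold. We know of no earlier family of linear MDS codes, of growing length and limiting rate in $(0,1)$, whose binary images were proved to miss the capacity of this channel. The idea is to index the symbols by hyperplanes, and the bits of a symbol by intersections with other hyperplanes. Divided differences then give many words of small binary weight whose syndromes span a small space. Our fields are much larger than the length, as in the Reed--Solomon codes designed for repair in \cite{YB}, and we make no claim of sharpness for $q$ close to $n$.

Throughout, $0<p<1/2$ and $0<R<1$ are fixed, $\delta=1-2p$, so that $\delta^2=1-z^2$, and entropies are in bits. An MDS code $\code$ is a linear $[n,k,n-k+1]$ code over $\F_q$, with $q=2^b$ and $0<k<n$. We write $r=n-k$ and $N=nb$. Each code comes with one basis of $\F_q$ over $\F_2$, used in all coordinates, and we identify $\code$ with its binary image in $\F_2^N$. A uniform codeword $X$ is sent and $Y=X+Z$ is received, where the bits of $Z$ are independent and equal one with probability $p$. Let $e_i$ be the least error probability of an estimate of the bit $X_i$ from $Y$. Unless otherwise stated, the encoder is systematic in the first $k$ symbols, and $\iber(\code)$ is the average of $e_i$ over their $kb$ bits. Clearly $e_i\le p$. A \emph{family of rate $R$} is a sequence of MDS codes, with arbitrary fields and bases, such that $n\to\infty$ and $k/n\to R$. The subscript $\sim i$ means that the index $i$ is omitted.

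Section \ref{s2} gives a lower bound for codes with repeated bits and applies it to an explicit Reed--Solomon code. Section \ref{s3} contains the main construction. Sections \ref{s4} and \ref{s5} establish the thresholds $z$ and $z^2$, respectively. The Appendices collect two elementary facts and the arguments concerning erasures and random multipliers.

\section{Repeated bits}\label{s2}

A \emph{$(w,D)$-sunflower} consists of $1+wD$ bit positions, divided into one \emph{centre} and $D$ \emph{petals} of size $w$. Its \emph{words} are the $D$ vectors of $\F_2^N$ whose supports are formed by the centre and one petal. A \emph{$(w,D)$-system of size $J$} is a collection of $J$ pairwise disjoint $(w,D)$-sunflowers. Its \emph{rank} with respect to $\code$ is the dimension of the span of its $JD$ words in $\F_2^N/\code$, that is, the $\F_2$-dimension of the span of their syndromes.

When $D=1$, a system of small rank gives a large subcode in which each bit is repeated $w+1$ times. The next lemma is a variant of the argument in \cite[Section 3.2]{HKMU}.

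\begin{lem}\label{ties}
Let $w$ be odd, and suppose that $\code$ has a $(w,1)$-system of size $J$ and rank at most $\nu$. Put
\[
\tau=\binom{w+1}{(w+1)/2}\bigl(p(1-p)\bigr)^{(w+1)/2}.
\]
Then
\[
H(X|Y)\ge\tau J-\nu,\qquad \sum_{i=1}^Ne_i\ge\frac{w+1}{2}(\tau J-\nu).
\]
Moreover, no decoder finds $X$ with probability greater than $\E\min(1,2^{\nu-B})$, where $B$ is binomial with parameters $J,\tau$.
\end{lem}

\begin{IEEEproof}
Call a word of the system \emph{tied} if $Z$ equals one on exactly half of its support. The number $B$ of tied words is binomial with parameters $J,\tau$. Let $V(Z)$ be the intersection of $\code$ with the span of the tied words. Then $\dim V(Z)\ge B-\nu$.

Adding an element of $V(Z)$ to $Z$ changes neither its weight, nor its syndrome, nor the set of tied words. Hence the sets $Z+V(Z)$ partition $\F_2^N$. Tell the receiver which of them contains $Z$. Given this and $Y$, the word $X$ is uniform on a coset of $V(Z)$. This proves the first and the last assertion. The elements of $V(Z)$ involve at least $\dim V(Z)$ words of the system. So at least $(w+1)\dim V(Z)$ bits of $X$ are conditionally fair, and the second assertion follows.
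\end{IEEEproof}

Now let $n=2^m\ge4$ and $K=\F_n$, and let $\F_q=K(\lambda)$ be an extension of degree $n-1$. Thus $b=m(n-1)$. Every element of $\F_q$ is $g(\lambda)$ for a unique $g\in K[y]$ of degree at most $n-2$. Represent it by the values $g(u)$, $u\in K^*$, each written in a fixed binary basis of $K$. This is an $\F_2$-linear bijection, so it defines a basis of $\F_q$. Consider the Reed--Solomon code
\begin{equation}\label{RS}
\code=\bigl\{\bigl(f(a\lambda+a^2)\bigr)_{a\in K}: f\in\F_q[x],\ \deg f<k\bigr\}.
\end{equation}
The evaluation points are distinct because $\lambda\notin K$.

\begin{thm}\label{explicit}
In the above basis, the code \eqref{RS} satisfies
\[
\iber(\code)\ge p(1-p)-\frac{r(r-1)}{2n(n-1)}\ge p(1-p)-\frac{r^2}{2n^2}.
\]
\end{thm}

\begin{IEEEproof}
A vector of $\F_q^n$ consists of elements of $K$ indexed by the pairs $(a,u)\in K\times K^*$. Match each of the $m$ bits at $(a,u)$ with the corresponding bit at $(a+u,u)$. This gives a $(1,1)$-system of size $J=m\binom n2=N/2$.

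Let $f\in K[x,y]$ have degree less than $k$ in $x$ and total degree at most $n-2$. Then $f(x,\lambda)$ defines a codeword, which is non-zero if $f\neq0$. Since $f(ay+a^2,y)$ has degree at most $n-2$, the entry of this codeword at $(a,u)$ is $f(au+a^2,u)$. In characteristic two,
\[
(a+u)u+(a+u)^2=au+a^2.
\]
Hence matched bits agree, and the codeword lies in the span of the words of the system. These polynomials $f$ form a $K$-space of dimension
\[
\sum_{j=0}^{k-1}(n-1-j)=\binom n2-\binom r2 .
\]
So the system has rank at most $m\binom r2$. Lemma \ref{ties}, with $\tau=2p(1-p)$, gives the stated bound for the average of $e_i$ over all $N$ bits.

Finally, the map $a\mapsto a\lambda+a^2$ is additive. Therefore the translations of $K$ preserve $\code$ and permute its symbols transitively. The average of $e_i$ is thus the same in every symbol.
\end{IEEEproof}

\begin{rem}
For $n=128$, $k=124$ and $p=0.002$ we have $h(p)<0.021$ and $r/n>0.031$, so the rate is below capacity. Nevertheless, $\iber(\code)>0.8\,p$. In general, $\iber(\code)/p\to1$ whenever $p\to0$ and $r/n=o(\sqrt p)$, although the Shannon limit asks only for a redundancy of order $p\log(1/p)$.
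\end{rem}

\begin{rem}
In the subcode used above, any two symbols share one element of $K$. It has the layout and the dimension of the repair-by-transfer codes of \cite{SRKR}. What matters here is that it lies inside a Reed--Solomon code of dimension $k$.
\end{rem}

\section{Counting syndromes}\label{s3}

To reach the exact thresholds we need large petals and, for the second threshold, many of them. We replace the lines $x=ay+a^2$ by hyperplanes. These come in parallel classes, which will allow one basis to serve all coordinates. The products of linear forms used below are modelled on the interpolation polynomials of Chung and Yao \cite{CY}.

Fix integers $L,G\ge2$ and $w_1,w_2\ge0$ with $w=w_1+w_2\ge2$. Put $M=LwG+1$. Let $Q=2^m\ge M$ and $n\ge MQ$. Let $A=\F_Q$, $K=\F_{Q^2}$ and $\theta\in K\setminus A$.

Take disjoint index sets $S_1$ and $S_2$ of sizes $w_1G$ and $Lw_2G$. Choose distinct elements $\gamma_s\in A$ for $s\in S_1\cup S_2$, and define polynomials in $y=(y_1,\dots,y_w)$ by
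\[
\ell_s(y)=y_1+\gamma_sy_2+\dots+\gamma_s^{w-1}y_w+\theta\gamma_s^w .
\]

\begin{lem}\label{position}
Let $S\subseteq S_1\cup S_2$ have $w$ elements and let $d\in A^S$. The equations $\ell_s(y)=d_s$, $s\in S$, have a unique solution in $K^w$. At this solution, $\ell_s(y)\notin A$ for every $s\notin S$.
\end{lem}

\begin{IEEEproof}
The coefficient matrix is a Vandermonde matrix. If the second claim failed, the polynomial $y_1+y_2t+\dots+y_wt^{w-1}+\theta t^w$ in $t$ would take values in $A$ at $w+1$ points of $A$. By interpolation, we would have $\theta\in A$.
\end{IEEEproof}

For $s\in S_1$ let $\Gamma_s$ be a subset of $A^*$ of size $L$, and for $s\in S_2$ let $\Gamma_s=\{1\}$. Let $I\subset K[y]$ be the union of the following $M$ \emph{classes}: the set $A$ of constants, and the sets $c\ell_s+A$ with $s\in S_1\cup S_2$ and $c\in\Gamma_s$. The coefficients of $y_1$ and $y_2$ distinguish the classes, so $|I|=MQ\le n$.

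Call $S\subseteq S_1\cup S_2$ \emph{admissible} if it has $w_1$ elements in $S_1$ and $w_2$ in $S_2$. Given $a\in A$, an admissible $S$, $d\in A^S$ and $c\in\prod_{s\in S}\Gamma_s$, we form the \emph{block}
\begin{equation}\label{block}
T=\{a\}\cup\{a+c_s(\ell_s+d_s):s\in S\}\subseteq I.
\end{equation}
A block has $w+1$ elements and determines $(a,S,d,c)$. For $\alpha\in T$ put
\[
\omega_{T,\alpha}=\frac{\prod_{s\in S}c_s}{\prod_{\beta\in T\setminus\{\alpha\}}(\alpha-\beta)}\in K(y).
\]
In particular,
\begin{equation}\label{centre}
\omega_{T,a}=\prod_{s\in S}(\ell_s+d_s)^{-1}
\end{equation}
does not depend on $c$.

\begin{lem}\label{indep}
Each of the following families is linearly independent over $K$:
\begin{enumerate}[(i)]
\item the functions \eqref{centre}, indexed by the pairs $(S,d)$;
\item for a fixed $\alpha\in I\setminus A$, the functions $\omega_{T,\alpha}$, indexed by the blocks $T$ containing $\alpha$.
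\end{enumerate}
Each family can be written with numerators of degree less than $n$ over a common denominator which is a product of non-zero polynomials of degree at most one.
\end{lem}

\begin{IEEEproof}
(i) Take as denominator the product of $\ell_s+e$ over all $s\in S_1\cup S_2$ and $e\in A$. The numerator for $(S,d)$ is obtained by omitting the factors $\ell_s+d_s$, $s\in S$. By Lemma \ref{position}, it does not vanish at the solution associated with $(S,d)$. It vanishes at the solution associated with any other pair $(S',d')$, since some factor $\ell_s+d'_s$ has not been omitted. So the numerators are independent.

(ii) Take as denominator $\prod_{\beta\in I\setminus\{\alpha\}}(\alpha-\beta)$. Up to a non-zero constant, the numerator for $T$ is
\[
P_T(y)=\prod_{\beta\in I\setminus T}\bigl(\alpha(y)-\beta(y)\bigr).
\]
Suppose that $\sum_Tu_TP_T=0$ with $u_T\in K$. Fix a block $T_0\ni\alpha$, with data $(a,S,d,c)$, and let $T_0^*=T_0\setminus\{a\}$. For an indeterminate $x$, the equations $\beta(y)=x$, $\beta\in T_0^*$, read
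\[
\ell_s(y)=d_s+(x+a)/c_s,\qquad s\in S.
\]
They have a unique solution $y(x)$, which is affine in $x$. Note that $\alpha(y(x))=x$.

We claim that $\beta(y(x))\ne x$ in $K[x]$ for all $\beta\in I\setminus T_0^*$. This is clear if $\beta\in A$. Let $\beta=c'\ell_s+a'$. If $s\notin S$, then $\beta(y(a))\notin A$ by Lemma \ref{position}, so $\beta(y(a))\neq a$. If $s\in S$, then $\beta(y(x))=x$ forces $c'=c_s$ and $a'=a+c_sd_s$, that is, $\beta\in T_0^*$. This proves the claim.

Now substitute $y=y(x)$. The polynomial $P_T$ becomes zero unless $T\supseteq T_0^*$. In that case $T=T_0^*\cup\{a'\}$ with $a'\in A$, and $P_T$ becomes $P(x)/(x-a')$, where
\[
P(x)=\prod_{\beta\in I\setminus T_0^*}\bigl(x-\beta(y(x))\bigr)\ne0.
\]
The functions $1/(x-a')$, $a'\in A$, are independent over $K$. Hence $u_{T_0}=0$.

In both cases a numerator has fewer than $|I|\le n$ factors of degree at most one.
\end{IEEEproof}

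\begin{lem}\label{syn}
As $T$ runs over all blocks, the vectors
\[
\Bigl(\sum_{\alpha\in T}\omega_{T,\alpha}\,\alpha^j\Bigr)_{0\le j<r}
\]
span a $K$-space of dimension at most $\binom r{w+1}$.
\end{lem}

\begin{IEEEproof}
By Lemma \ref{divided} in Appendix \ref{aA}, the $j$-th entry is zero for $j<w$, and otherwise it is a polynomial in $y$ of degree at most $j-w$. Such polynomials form a space of dimension $\binom jw$, and $\sum_{j<r}\binom jw=\binom r{w+1}$.
\end{IEEEproof}

We now pass from $K(y)$ to a finite field.

\begin{prop}\label{finite}
Let $0<r<n$ and $b=2mMn^w$. There are an $[n,n-r]$ GRS code over $\F_{2^b}$ and a basis for which the code has a $(w,L^{w_1})$-system of size
\[
J=2mQ^{w+1}\binom{w_1G}{w_1}\binom{Lw_2G}{w_2}
\]
and rank at most $2m\binom r{w+1}$. All centres lie in the first $Q$ symbols.
\end{prop}

\begin{IEEEproof}
Let $K'=K(\lambda)$ have degree $n^w$ over $K$, and substitute $y_j=\lambda^{n^{j-1}}$. Distinct monomials of degree less than $n$ become distinct powers of $\lambda$ with exponents below $n^w$. So the substitution is injective on polynomials of degree less than $n$. Consequently the elements of $I$ remain distinct, all $\omega_{T,\alpha}$ are defined, and the families of Lemma \ref{indep} remain independent over $K$. The bound of Lemma \ref{syn} also remains valid. From now on we regard $\alpha$ and $\omega_{T,\alpha}$ as elements of $K'$.

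Adding a constant $e\in A$ to all elements of a block gives another block, and $\omega_{T+e,\alpha+e}=\omega_{T,\alpha}$. Hence the $K$-independent set
\[
\Omega_\alpha=\{\omega_{T,\alpha}:T\ni\alpha\}
\]
depends only on the class of $\alpha$. Let $\F_q$ have degree $M$ over $K'$, so that $q=2^b$. Choose a $K'$-basis of $\F_q$ indexed by the classes, and write $\mu_\alpha$ for the element attached to the class of $\alpha$. Let $\eta$ run over a fixed $\F_2$-basis of $K$. The products
\[
\mu_\alpha\,\omega\,\eta,\qquad\omega\in\Omega_\alpha,
\]
with one $\alpha$ from each class, are independent over $\F_2$. Complete them to a basis of $\F_q$.

As evaluation points take the elements of $I$, with $A$ first, and $n-MQ$ further distinct elements of $\F_q$. For the latter put $\mu_\alpha=1$. Let $\code$ be the GRS code of all $v\in\F_q^n$ such that
\[
\sum_\alpha v_\alpha\,\mu_\alpha^{-1}\alpha^j=0,\qquad0\le j<r.
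\]

For each pair $(T,\eta)$, consider the vector with entries $\mu_\alpha\omega_{T,\alpha}\eta$ at $\alpha\in T$ and zero elsewhere. Its non-zero entries are basis elements, so its binary image has exactly one non-zero bit in each symbol of $T$. By \eqref{centre} and Lemma \ref{indep}(i), the position of the bit in the symbol $a$ depends only on $(a,S,d,\eta)$, and it determines this quadruple. By Lemma \ref{indep}(ii), the position of each of the other $w$ bits determines $(T,\eta)$. Therefore, for fixed $(a,S,d,\eta)$, the $L^{w_1}$ choices of $c$ give the words of a sunflower, and different quadruples give disjoint sunflowers. There are $J$ quadruples.

The syndrome of the word attached to $(T,\eta)$ is $\eta$ times the vector in Lemma \ref{syn}. Since $[K:\F_2]=2m$, the bound on the rank follows.
\end{IEEEproof}

A suitable choice of the parameters gives the main result of this section.

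\begin{thm}\label{constr}
Let $0<\rho<\sigma<1$ and $\Lambda\ge1$. For every sufficiently large $w$ there are $\kappa>0$ and an integer $D\ge\Lambda^w$, with $D=1$ if $\Lambda=1$, having the following property. If $r/n\to\rho$, then for all large $n$ some $[n,n-r]$ GRS code with $b=O(n^w\log n)$ and $q\ge 2^n$ has, in some basis, a $(w,D)$-system of size $J\ge\kappa N$ and rank at most $(\sigma\Lambda)^wJ$. All centres lie in the first $r$ symbols.
\end{thm}

\begin{IEEEproof}
Fix an integer $L\ge\max(2,\Lambda)$, an integer $G_0\ge2$ and a number $\sigma_0$ such that
\[
\rho\,\frac{G_0+2}{G_0-1}<\sigma_0<\sigma.
\]
Given $w$, put $w_1=\lceil w\log_L\Lambda\rceil$, $w_2=w-w_1$ and $D=L^{w_1}$. Then $\Lambda^w\le D\le L\Lambda^w$. Given $n$, let $Q$ be the largest power of two with $(LwG_0+1)Q\le n$, and let $G$ be the largest integer with $(LwG+1)Q\le n$. Then
\[
G_0\le G\le2G_0,\qquad n\le Lw(G+2)Q,
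\]
and $Q\ge M$ for large $n$. Apply Proposition \ref{finite}, and let $\nu$ be the rank of the system.

We have $J/N\ge(Q/n)^{w+1}/M$, which is at least a positive constant $\kappa$ independent of $n$. Moreover, $Q\le n/(LwG_0)\le r$ for large $w$ and $n$. By the inequality $\binom uv\ge(u-v)^v/v!$ and Lemma \ref{mode} in Appendix \ref{aA},
\begin{align*}
JD&\ge2mQ^{w+1}\bigl(L(G-1)\bigr)^w\,\frac{w_1^{w_1}w_2^{w_2}}{w_1!\,w_2!}\\
&\ge\frac{2mQ}{(w+1)!}\bigl(Lw(G-1)Q\bigr)^w\\
&\ge\frac{2mQ}{(w+1)!}\Bigl(n\,\frac{G-1}{G+2}\Bigr)^w.
\end{align*}
Since $\nu\le2m\,r^{w+1}/(w+1)!$, for large $n$ we obtain
\[
\frac\nu J\le D\,\frac rQ\,\sigma_0^w\le L^2w(2G_0+2)(\sigma_0\Lambda)^w.
\]
The right-hand side is at most $(\sigma\Lambda)^w$ when $w$ is large.
\end{IEEEproof}

\section{Errors below capacity}\label{s4}

Let $\phi_i(v)$ be the probability that $X_i$ cannot be deduced from the other bits when each of them is erased independently with probability $v$. Let $\phi(v)$ be the average of $\phi_i(v)$ over all $N$ bits. The next lemma, proved in Appendix \ref{aB}, says that MDS codes treat erased bits as well as they treat erased symbols.

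\begin{lem}\label{erasures}
For every family of rate $R$, $\phi(v)\to0$ if $v<1-R$, and $\phi(v)\to1$ if $v>1-R$.
\end{lem}

We shall also use \cite[Corollary 1]{HKMU}. For a binary linear code and $z<v\le1$, it states that the average optimal bit error probability on our channel is at most $1/(v-z)$ times the one on the erasure channel with erasure probability $v$. The latter is at most $\phi(v)$, so
\begin{equation}\label{HK}
\frac1N\sum_{i=1}^Ne_i\le\frac{\phi(v)}{v-z}.
\end{equation}

\begin{thm}\label{first}
\begin{enumerate}[(i)]
\item If $1-R>z$, then $\iber\to0$ for every family of rate $R$.
\item If $1-R<z$, there are $\epsilon>0$ and $w$, depending only on $R$ and $p$, with the following property. Whenever $k/n\to R$, for all large $n$ some $[n,k]$ GRS code with $b=O(n^w\log n)$ has $\iber\ge\epsilon$ in some basis. For these codes the same bound holds under every bijective encoder $\F_2^{kb}\to\code$, linear or not, and the word error probability of every decoder tends to one.
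\end{enumerate}
\end{thm}

\begin{IEEEproof}
(i) Take $z<v<1-R$. The iBER is at most $n/k$ times the left-hand side of \eqref{HK}, which tends to zero by Lemma \ref{erasures}.

(ii) Apply Theorem \ref{constr} with $\rho=1-R$, $\rho<\sigma<z$ and $\Lambda=1$. For odd $w$, the number $\tau$ in Lemma \ref{ties} is at least $z^{w+1}/(w+2)$. Choose $w$ odd and large enough that $\tau\ge2\sigma^w$. Then
\[
H(X|Y)\ge(\tau-\sigma^w)J\ge\kappa\sigma^wN.
\]
Under a bijective encoder, the message has conditional entropy $H(X|Y)$. Suppose that a decoder gets an expected fraction $\bar e$ of the message bits wrong. Fano's inequality for each bit and the concavity of $h$ give $H(X|Y)\le kb\,h(\bar e)$. Thus $h(\bar e)\ge\kappa\sigma^w$, which bounds $\bar e$ away from zero.

Finally, $J\to\infty$ and the rank is at most $\tau J/2$. By the last assertion of Lemma \ref{ties} and the law of large numbers, the probability of finding $X$ tends to zero.
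\end{IEEEproof}

\section{Corrections above capacity}\label{s5}

We now use the construction in the dual code. The words of the system then act as parity checks whose values are unknown but have little joint entropy. The next lemma shows that this is enough to correct most of the centres.

\begin{lem}\label{vote}
Suppose that the binary dual of $\code$ has a $(w,D)$-system of size $J$ and rank $\nu$. Then the average of $e_i$ over the centres is at most
\[
\frac1\delta\left(\frac3{\delta^w\sqrt D}+\sqrt{\frac{2\nu}J}\right).
\]
\end{lem}

\begin{IEEEproof}
Index the sunflowers by their centres $i$. Let $U_i,O_i\in\F_2^D$ list the inner products of $X$ and of $Y$, respectively, with the words of the sunflower $i$. Then
\[
O_i=U_i+Z_i\mathbf 1+W_i,
\]
where $\mathbf 1$ is the all-one vector and $W_i$ lists the parities of $Z$ on the petals. All the bits $Z_i$ and $W_{i,l}$ are independent of each other and of $X$, with $\E(-1)^{Z_i}=\delta$ and $\E(-1)^{W_{i,l}}=\delta^w$.

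The vector $U=(U_i)_i$ ranges over a space of dimension $\nu$. Put $I_i=I(U_i;O_i|O_{\sim i})$. By independence of the noise, $I_i=H(O_i|O_{\sim i})-H(O_i|U_i)$. The chain rule gives
\begin{equation}\label{area}
\sum_iI_i\le H(O)-H(O|U)\le\nu.
\end{equation}

Fix $i$. The decoder draws $U_i'$ from the conditional distribution of $U_i$ given $O_{\sim i}$, using fresh randomness. For $o\in\F_2^D$ let
\[
g(o)=\frac1{\delta^wD}\sum_{l=1}^D(-1)^{o_l}.
\]
The decoder estimates $(-1)^{Z_i}$ by the sign of $g(O_i+U_i')$.

The vector $\Delta=U_i+U_i'$ is independent of $(Z_i,W_i)$. Put $\mu=D^{-1}\sum_l(-1)^{\Delta_l}\in[-1,1]$ and $\epsilon_0=1/(\delta^w\sqrt D)$. We can write
\begin{align*}
g(O_i+U_i)&=(-1)^{Z_i}(1+\xi),\\
g(O_i+U_i')&=(-1)^{Z_i}(\mu+\xi').
\end{align*}
Given $\Delta$, both $\xi$ and $\xi'$ have mean zero and variance at most $\epsilon_0^2$. Hence $\E|\xi|\le\epsilon_0$ and $\E|\xi'|\le\epsilon_0$. Let $\bar g$ be $g$ truncated to $[-1,1]$. Then
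\[
\E\bar g(O_i+U_i)\ge\delta-\epsilon_0,\qquad\E\bar g(O_i+U_i')\le\delta\,\E\mu+\epsilon_0.
\]
The divergence of the law of $(O_{\sim i},O_i,U_i)$ from that of $(O_{\sim i},O_i,U_i')$ is $I_i$. By Pinsker's inequality, the two expectations differ by at most $\sqrt{2I_i}$. Therefore
\[
\delta\,\E(1-\mu)\le2\epsilon_0+\sqrt{2I_i}.
\]
The estimate can be wrong only if $\mu+\xi'\le0$, and then $(1-\mu)+|\xi'|\ge1$. Markov's inequality yields
\[
e_i\le\E(1-\mu)+\epsilon_0\le\bigl(3\epsilon_0+\sqrt{2I_i}\bigr)/\delta.
\]
Average over $i$, and use \eqref{area} and the concavity of the square root.
\end{IEEEproof}

\begin{thm}\label{second}
\begin{enumerate}[(i)]
\item If $1-R<z^2$, then $\iber\to p$ for every family of rate $R$.
\item If $1-R>z^2$, there are $\epsilon>0$ and $w$, depending only on $R$ and $p$, with the following property. Whenever $k/n\to R$, for all large $n$ some $[n,k]$ GRS code with $b=O(n^w\log n)$ has $\iber\le p-\epsilon$ in some basis.
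\end{enumerate}
\end{thm}

\begin{IEEEproof}
(i) We use the comparison with erasures of \cite{Sam,PW}. By \cite{AG}, every Markov chain $V\to X_j\to Y_j$ satisfies $I(V;Y_j)\le\delta^2I(V;X_j)$. The right-hand side is the information obtained when $X_j$ is erased with probability $1-\delta^2=z^2$. Apply this with $V=X_i$, conditionally on the outputs other than $i$ and $j$, to replace the channels at the positions $j\ne i$ by erasure channels one at a time. As $X_i$ is a fair bit, we get
\[
I(X_i;Y_{\sim i})\le1-\phi_i(z^2).
\]
If $Y_{\sim i}$ were independent of $X_i$, no estimate of $X_i$ would have error probability below $p$. Pinsker's inequality therefore gives $e_i\ge p-\sqrt{1-\phi_i(z^2)}$. Averaging over the information bits,
\[
p\ge\iber(\code)\ge p-\sqrt{\frac nk\bigl(1-\phi(z^2)\bigr)},
\]
and Lemma \ref{erasures} applies.

(ii) The hypothesis says that $R<\delta^2$. Choose $\sigma$ and $\Lambda$ with $R<\sigma<1/\Lambda<\delta^2$. Apply Theorem \ref{constr} with $\rho=R$ and with $k$ in place of $r$. It provides an $[n,n-k]$ GRS code $\code'$ and a basis. Let $\code$ be the dual of $\code'$, written in the trace-dual basis. Then $\code$ is an $[n,k]$ GRS code, and the two binary images are dual to each other. By Lemma \ref{vote}, the average of $e_i$ over the centres is at most
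\[
\frac1\delta\Bigl(3(\delta^2\Lambda)^{-w/2}+\sqrt2\,(\sigma\Lambda)^{w/2}\Bigr).
\]
Since $\sigma\Lambda<1<\delta^2\Lambda$, this is at most $p/2$ for large $w$. There are at least $\kappa N$ centres, all of them information bits, and $e_i\le p$ at the other bits. Hence $\iber(\code)\le p-\kappa p/2$.
\end{IEEEproof}

It remains to compare these codes with typical ones. The following lemma is the usual random coding and hashing argument; for its first case see also \cite{ZM}. A proof is given in Appendix \ref{aC}.

\begin{lem}\label{random}
Suppose that $k/n\to R$ and $n/q\to0$, and fix any basis of each field. There are $[n,k]$ GRS codes over $\F_q$ with $\iber\to0$ if $1-R>h(p)$, and with $\iber\to p$ if $1-R<h(p)$.
\end{lem}

\begin{cor}
Suppose that $1-R\notin\{z^2,h(p),z\}$. There is a function $F$ such that
\[
\iber(\code)=F(n,k,q,p)+o(1)
\]
along every family of rate $R$ if and only if $1-R>z$ or $1-R<z^2$.
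\end{cor}

\begin{IEEEproof}
In these two cases take $F=0$ and $F=p$, respectively. If $h(p)<1-R<z$, take the codes of Theorem \ref{first}(ii). If $z^2<1-R<h(p)$, take those of Theorem \ref{second}(ii). They have $q\ge2^n$. Lemma \ref{random} gives codes with the same $n$, $k$, $q$ and basis whose iBER differs from theirs by at least $\epsilon-o(1)$.
\end{IEEEproof}

\begin{rem}
The constants $\epsilon$ obtained above are small, and our $w$ grows as $1-R$ approaches the threshold. We do not determine the extreme values of the iBER between the thresholds. Nor do we know whether the thresholds remain sharp when $q$ is bounded by a polynomial in $n$.
\end{rem}

\appendices

\section{Two elementary facts}\label{aA}

\begin{lem}\label{divided}
Let $T$ be a set of $w+1$ elements of a field and let $j\ge0$. The divided difference
\[
\sum_{\alpha\in T}\frac{\alpha^j}{\prod_{\beta\in T\setminus\{\alpha\}}(\alpha-\beta)}
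\]
is zero if $j<w$. Otherwise it is the sum of all monomials of degree $j-w$ in the elements of $T$.
\end{lem}

\begin{IEEEproof}
Expand both $\prod_{\alpha\in T}(x-\alpha)^{-1}$ and its partial fraction decomposition in powers of $1/x$, and compare the coefficients of $x^{-j-1}$.
\end{IEEEproof}

\begin{lem}\label{mode}
If $w=w_1+w_2\ge1$, and $0^0=1$, then
\[
\frac{w_1^{w_1}w_2^{w_2}}{w_1!\,w_2!}\ge\frac{w^w}{(w+1)!}.
\]
\end{lem}

\begin{IEEEproof}
The number $\binom w{w_1}w_1^{w_1}w_2^{w_2}$ is the largest of the $w+1$ terms in the binomial expansion of $(w_1+w_2)^w$.
\end{IEEEproof}

\section{Proof of Lemma \ref{erasures}}\label{aB}

\begin{IEEEproof}
For a set $P$ of bit positions, let $d(P)$ be the $\F_2$-dimension of the subcode supported on $P$. For $i\notin P$, the difference $d(P\cup\{i\})-d(P)$ is one if some codeword supported on $P\cup\{i\}$ is non-zero at $i$, and it is zero otherwise. In particular, it is non-decreasing in $P$. Let $f(v)=\E\,d(P)/N$, where $P$ contains each bit independently with probability $v$. Then $f'=\phi$, and $f$ is convex.

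Fix a symbol, number its bits $1,\dots,b$, and condition on the part $P_0$ of $P$ outside it. Add the erased bits of the symbol to $P_0$ in order. The bit $j$ is added with probability $v$, and it then contributes no more than it would if added to $P_0\cup\{1,\dots,j-1\}$. So the expected total increase is at most
\[
v\bigl(d(P_0\cup\{1,\dots,b\})-d(P_0)\bigr).
\]
Thus $\E\,d(P)$ does not decrease if the symbol is instead erased as a whole with probability $v$. Do this for each symbol in turn.

In an MDS code, a set of $s$ symbols supports a subcode of binary dimension $b(s-r)^+$, where $x^+=\max(x,0)$. The number $s$ of erased symbols is binomial, and $\E|s-vn|\le\sqrt n/2$. On the other hand, $d(P)\ge(|P|-rb)^+$ for every $P$. Hence
\[
\Bigl(v-\frac rn\Bigr)^+\le f(v)\le\Bigl(v-\frac rn\Bigr)^++\frac1{2\sqrt n}.
\]
So $f(v)\to(v-1+R)^+$ on $[0,1]$. Since the functions $f$ are convex and $0\le f'\le1$, their derivatives tend to $0$ for $v<1-R$ and to $1$ for $v>1-R$.
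\end{IEEEproof}

\section{Proof of Lemma \ref{random}}\label{aC}

\begin{IEEEproof}
Multiply the columns of a parity-check matrix of an $[n,k]$ Reed--Solomon code by independent uniform elements of $\F_q^*$, and call the result $\mathsf H$. A given non-empty set of $s$ symbols is the support of no codeword if $s\le r$, and of at most $(q-1)^{s-r}$ codewords otherwise. Hence, for every non-zero $v\in\F_q^n$,
\begin{equation}\label{hash}
\Pr(\mathsf Hv=0)\le(q-1)^{-r}=(1+o(1))\,2^{-rb}.
\end{equation}

Let $1-R>h(p)$, and choose $p<p'<1/2$ with $h(p')<1-R$. With probability tending to one, $Z$ is among the at most $2^{h(p')N}$ words of weight at most $p'N$. By \eqref{hash} and the union bound, the probability that another such word has the same syndrome tends to zero. So the expected iBER tends to zero.

Let $1-R<h(p)$. Fix a bit $i$, and let $Z'$ be $Z$ with this bit set to zero. Condition $Z'$ on having weight at least $p'N$, where $p'<p$ is close to $p$. This changes its law by $o(1)$ in total variation. For large $n$, each value then has probability at most $2^{-(1-R+\epsilon)N}$, for some $\epsilon>0$. By \eqref{hash}, two independent copies have the same syndrome with probability at most $(1+o(1))2^{-rb}$, on average over $\mathsf H$. By the Cauchy--Schwarz inequality, the expected total variation distance of $\mathsf HZ'$ from the uniform law is $o(1)$, uniformly in $i$. So the pair $(Z_i,\mathsf HZ)$ is within expected distance $o(1)$ of an independent pair. The conditional law of $Z$ given $Y$ depends only on $\mathsf HY=\mathsf HZ$, and therefore $\E e_i\ge p-o(1)$. The expected iBER tends to $p$.

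In the first case choose multipliers for which the iBER is at most its expectation, and in the second case multipliers for which it is at least its expectation.
\end{IEEEproof}

\end{document}
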